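# Sharp Prophet Inequalities for Robust Inventory Control with Time-Varying Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** In robust event-based dynamic programming, Nature picks the event probabilities of each stage from an uncertainty set after seeing the state. We determine how much the resulting policy can give up, for arbitrary time-varying uncertainty sets and transactions of at most one unit per resource. With $k$ units of one resource, the robust value is at least $1-(1-1/k)^k$ times the worst-case value of a controller who is told all probabilities in advance. It is at least $1-(k/(k+1))^k$ times that of a prophet who sees all events. With replenishment (full initial stock, no holding cost, separate demand and supply sets), the fractions are $k/(2k-1)$ and $k/(2k+1)$. All four are best possible for every $k$. With $m$ resources, no replenishment and capacities $k\gg\ln m$, the worst fraction is $(1+o(1))/\ln m$ as $m\to\infty$. Yet without replenishment the robust policy is within a factor $1-\sqrt{8\ln(m+1)/k}$ of optimal for the nonrectangular problem in which the probabilities cannot depend on the state, and this order is tight.

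**Keywords:** robust dynamic programming; prophet inequalities; rectangularity; inventory control; queueing control

## 1. INTRODUCTION

A manager who controls a stock or a queue usually has a range of plausible arrival probabilities for each period, and this range changes over the horizon. Robust dynamic programming [14, 19] handles such information by letting an adversary, Nature, select the probabilities. Turgay, Karaesmen and Örmeci [20] study this approach in the event-based framework of Koole [17]. They show that in one-dimensional inventory and queueing models the robust value function remains concave for every uncertainty set, so that threshold policies remain optimal.

Their theorem describes the robust policy but does not say how good it is, and there are two reasons for concern. First, they motivate the model by rates that do not depend on the state, whereas their Nature does react to the state, as their Table 2 shows. Removing this power destroys rectangularity, and with it the Bellman recursion. Second, even a Nature who commits in advance leaves the controller ignorant of her choice. In this article we measure both effects.

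Nonrectangular robust Markov decision processes are intractable in general [22], and tractable subclasses have been studied, for example in [13]. When the unknown model is stationary it can be learned: Wang and Si [21] show, under weak communication, that the long-run robust value equals the smallest nominal value. Devanur et al. [12] obtain near-optimal allocations at large capacity against an adversary who varies the distributions, but they rely on a consumption pace that is even or announced beforehand. With time-varying uncertainty sets, the past does not identify the future and the right pace is unknown.

Comparisons with a controller who sees the future are called prophet inequalities. For known distributions, the best constant is $1/2$ with one unit and $1-\Theta(1/\sqrt k)$ with $k$ units [1, 15]. In networks whose products use at most $d$ resources, $1/(d+1)$ is attainable [11, 18]. When a single unit can be sold and bought repeatedly [10], the constant is $1/3$ if the unit is initially in stock [3]. The expression $1-(k/(k+1))^k$ appears in online $b$-matching [16]. It also appears as a lower bound in the combinatorial auctions of Chawla et al. [8], whose prices rise as stock falls. We are not aware of earlier tight multi-unit results under time-varying uncertainty sets.

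Our contributions are the following.

1. For one resource we find the exact worst-case ratios at every capacity, with and without replenishment (Theorems 3 and 4). They tend to $1-1/e$ and $1/2$, so the classical convergence to one fails under ambiguity. The replenishment result needs separate demand and supply sets, and no positive ratio holds otherwise. A factor of two also holds for admission to a queue with holding costs and known service probabilities (Theorem 5).
2. Without replenishment, Nature's ability to see the state costs at most a fraction $O(\sqrt{\ln(m+1)/k})$ of the value, uniformly in the horizon, the fares and the sets. This order is tight (Theorem 6).
3. Without replenishment, ignorance of the probabilities can cost a factor $(1+o(1))\ln m$ when $k\gg\ln m$, and no more (Theorem 7). The dependence on $m$ disappears when each uncertainty set involves few resources (Theorem 8).

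By (2), the policy of [20] nearly solves the state-independent capacity control problem when capacity is large. By (1) and (3), this cannot be proved by comparison with the worst nominal model, because the minimax gap does not vanish.

Section 2 sets up the model. Section 3 treats one resource, Section 4 treats several, and Section 5 lists what remains open. The extremal examples are in the appendices.

## 2. FRAMEWORK AND BENCHMARKS

### 2.1. The Event-Based Model

There are $m$ resources with integer capacities $\mathbf k=(k_1,\dots,k_m)$, and $k=\min_jk_j\ge1$. The stock $x$ starts at $\mathbf k$ and has no salvage value. In each stage $t=1,\dots,T$, one event from a finite set occurs. Event $0$ is fictitious and has no effect.

After a *demand event* $i$, the controller picks an action from a finite menu. An action has expected reward $r\ge0$ and consumes one unit of each resource in a possibly random set. We write $q_j$ for the probability that it consumes resource $j$. It is allowed if every resource that it may consume is in stock. Every menu contains the null action, and $r=0$ whenever $q=0$. This covers rationing, pricing from a finite list, and network revenue management. We put
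$$\varphi_i(\sigma)=\max\{r-\sigma\cdot q\},$$
where the maximum is over the menu.

When $m=1$ we may also have *supply events*. Their actions cost $c\ge0$ in expectation and add one unit with probability $q$, provided that $x<k$. The null action is again available, and here $\varphi_i(u)=\max\{qu-c\}$.

Let $T_if(x)$ be the largest expected sum of the immediate profit and $f$ at the next state, given event $i$. These operators are monotone and commute with the addition of constants.

### 2.2. The Robust Counterpart and Three Benchmarks

The event distribution in stage $t$ belongs to a nonempty compact set $\mathcal P_t$. By [20, Theorem 1], the robust value function satisfies
$$w_t(x)=\min_{p\in\mathcal P_t}\sum_ip_i\,T_iw_{t+1}(x),\qquad w_{T+1}=0.\tag{1}$$
We write $w=w_1(\mathbf k)$. This is the largest expected profit that a policy can guarantee when Nature selects each distribution knowing the history [14, 19].

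A *forecast* is a sequence $\mathbf p\in\prod_t\mathcal P_t$, under which events are independent. Let $J(\mu,\mathbf p)$ be the expected profit of a policy $\mu$, which may be randomized and history dependent. Define
$$s=\sup_\mu\inf_{\mathbf p}J(\mu,\mathbf p),\qquad v=\inf_{\mathbf p}\sup_\mu J(\mu,\mathbf p),\qquad z=\inf_{\mathbf p}\mathbb E_{\mathbf p}\big[(T_{i_1}\cdots T_{i_T}0)(\mathbf k)\big].$$
Here $s$ is the value of the *state-independent* robust problem. The number $v$ is the worst-case value of an *informed* controller, who knows the forecast. The number $z$ is the worst-case value of a *prophet*, who knows the events $i_1,\dots,i_T$. The robust policy earns at least $w$ under every forecast, so
$$w\le s\le v\le z.$$

Suppose that the nonfictitious events are partitioned into groups. We say that the groups have *separate* uncertainty sets if each $\mathcal P_t$ is a product of one set per group, with event $0$ taking the remaining probability.

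## 3. SYSTEMS WITH ONE RESOURCE

In this section $m=1$. We extract $k$ forecasts from Nature's optimal strategy and show that one of them is nearly as harmful as the strategy itself.

### 3.1. Forecasts Obtained from the Robust Solution

Write $\Delta f(x)=f(x)-f(x-1)$, with the conventions $\Delta f(0)=\infty$ and $\Delta f(k+1)=0$. Then $T_if(x)-f(x)$ equals $\varphi_i(\Delta f(x))$ for a demand event and $\varphi_i(\Delta f(x+1))$ for a supply event.

The first lemma is the part of [20, Theorem 3] that we need. We include the proof because our stock is bounded above.

**LEMMA 1:** For arbitrary uncertainty sets, $w_t$ is nondecreasing and concave.

**PROOF:** Let $f$ have both properties, and put $u_x=\Delta f(x)$. For a demand event, $\varphi_i$ is nonincreasing and 1-Lipschitz, so
$$\Delta T_if(x)=u_x+\varphi_i(u_x)-\varphi_i(u_{x-1})\in[u_x,u_{x-1}].$$
For a supply event, similarly, $\Delta T_if(x)\in[u_{x+1},u_x]$. Hence each operator preserves both properties, and so do averages and minima. □

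**LEMMA 2:** Suppose that demand and supply have separate uncertainty sets. There are nonnegative numbers $a(1),\dots,a(k)$ with sum $w$ such that, for every $j$,
$$v\le w_1(j)+(k-1)\,a(j),\qquad z\le w_1(j-1)+(k+1)\,a(j).\tag{2}$$
If there are no supply events, then $a(j)=\Delta w_1(j)$.

**PROOF:** Let $H_t(u)$ be the minimum over $\mathcal P_t$ of $\sum p_i\varphi_i(u)$, summed over demand events. Define $G_t(u)$ in the same way for supply events. Both are nonnegative, $H_t$ is nonincreasing and $G_t$ is nondecreasing. With $u_t=\Delta w_t$, separateness turns (1) into
$$w_t(x)-w_{t+1}(x)=H_t(u_{t+1}(x))+G_t(u_{t+1}(x+1)).\tag{3}$$

Fix $j$ and put $\pi_t=u_t(j)$. Abbreviate $H=H_t(\pi_{t+1})$ and $G=G_t(\pi_{t+1})$, and define
$$a_t=H-H_t(u_{t+1}(j-1)),\qquad b_t=G-G_t(u_{t+1}(j+1)).$$
Lemma 1 gives $0\le a_t\le H$ and $0\le b_t\le G$. From (3),
$$\pi_t-\pi_{t+1}=a_t-b_t,\qquad w_t(j-1)-w_{t+1}(j-1)=H+G-a_t.\tag{4}$$
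Let $a(j)=\sum_ta_t$ and $b(j)=\sum_tb_t$, so that $\Delta w_1(j)=a(j)-b(j)$. The sum of the $a(j)$ telescopes to $\sum_tH_t(u_{t+1}(k))$, which equals $w$ by (3).

Consider the forecast whose demand and supply parts attain $H$ and $G$ in every stage. It uses Nature's demand choice for state $j$ and her supply choice for state $j-1$, whatever the actual state is. Under this forecast, the nominal Bellman operator adds $H\mathbf 1_{x\ge1}+G\mathbf 1_{x<k}$ to an affine function of slope $\pi_{t+1}$. Define
$$f_t(x)=w_t(j-1)+(k-1)\sum_{\tau\ge t}b_\tau+x\pi_t.$$
By (4),
$$f_t(x)-f_{t+1}(x)=[H+(x-1)a_t]+[G+(k-1-x)b_t]\ \ge\ H\mathbf 1_{x\ge1}+G\mathbf 1_{x<k}.$$
Since $f_{T+1}=0$, backward induction shows that $f_t$ dominates the nominal value function. Hence $v\le f_1(k)=w_1(j)+(k-1)a(j)$.

For the prophet, fix the events, set $\varphi_0=0$, and define
$$e_t(x)=\sum_{\tau\ge t}\big[\varphi_{i_\tau}(\pi_{\tau+1})+kb_\tau\big]+x\pi_t.$$
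By (4), $e_t-e_{t+1}\ge\varphi_{i_t}(\pi_{t+1})$, so $e_t\ge T_{i_t}e_{t+1}$. The prophet therefore earns at most $e_1(k)$. Under the same forecast, the mean of $e_1(k)$ is
$$\sum_t(H+G)+ka(j)=w_1(j-1)+(k+1)a(j).\qquad\square$$

### 3.2. Capacity Control and Replenishment

**THEOREM 3:** For one resource without supply events,
$$w\ge\Big[1-\Big(1-\frac1k\Big)^k\Big]v,\qquad w\ge\Big[1-\Big(\frac k{k+1}\Big)^k\Big]z.$$
Both constants are best possible for every $k$, even when all decisions are to accept or reject a fare and every $\mathcal P_t$ is a point or a line segment.

**PROOF:** Since $a(j)=\Delta w_1(j)$, the inequalities (2) can be written as
$$v-w_1(j)\le\Big(1-\frac1k\Big)\big(v-w_1(j-1)\big),\qquad z-w_1(j)\le\frac k{k+1}\big(z-w_1(j-1)\big).$$
Iterate from $w_1(0)=0$. Tightness is proved in Appendix A.2. □

**THEOREM 4:** Consider one resource with supply events, full initial stock and no holding cost.

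(i) If demand and supply have separate uncertainty sets, then
$$v\le(2-1/k)\,w,\qquad z\le(2+1/k)\,w.$$
Both constants are best possible for every $k$.

(ii) Without separateness, for every $k$ there is a time-invariant uncertainty set with $w\le k^2$ and $v\ge T/4$ for all $T$.

**PROOF:** (i) Some $j$ has $a(j)\le w/k$, and $w_1(j-1)\le w_1(j)\le w$ by Lemma 1. Substitute in (2). Tightness is proved in Appendix A.3.

(ii) For $j=0,\dots,k$, let scenario $j$ bring a request with fare $2j+1$ or an offer of one unit at cost $2j$, each with probability $1/2$. Let $\mathcal P_t$ be the convex hull of these scenarios.

Put $f(x)=\sum_{y\le x}(2(k-y)+1)$. If Nature uses scenario $k-x$ in state $x$, no transaction increases the sum of the profit and $f$. Thus $w\le f(k)=k^2$.

Now let $v_t$ be the nominal value function of any forecast. Since $(2j+1-u)^++(u-2j)^+\ge1$ for all $u$, summing the Bellman equation over states gives $\sum_x[v_t(x)-v_{t+1}(x)]\ge k/2$. As $v_1$ is nondecreasing, $v_1(k)\ge kT/(2k+2)\ge T/4$. □

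**REMARK:** Reading $x$ as the number of free places, Theorem 4(i) covers admission and pricing in a single-server queue with buffer $k$ and no holding cost. In Theorems 3 and 4(i), a forecast that certifies the bound is among the $k$ forecasts of Lemma 2, so it is obtained by solving (1).

### 3.3. Queues with Holding Costs

Here $x\ge0$ is a queue length, and $w$ and $v$ refer to an initially empty queue. A convex nondecreasing cost $h_t(x)$ with $h_t(0)=0$ is charged in stage $t$. Write $B_if=T_if-f$. We assume the following.

- (Q1) Every operator preserves the class of nonincreasing concave functions.
- (Q2) For an arrival event and $f$ in this class, $B_if$ is nonnegative and nonincreasing.
- (Q3) Every other nonfictitious event has a known probability in each stage and satisfies $B_if(0)=0$.

The operator conditions hold for admission, batch admission, pricing with the option to refuse, and single-server departures; see [9] and [20, Section 5].

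**THEOREM 5:** Under (Q1)–(Q3), $v\le2w$.

**PROOF:** By (Q1), every $w_t$ is nonincreasing and concave. Let $p_t(x)$ be Nature's optimal choice in state $x$, and let $v_t$ be the nominal value function of the forecast $(p_t(0))_t$. We show that $v_t(x)\le w_t(x)+w_t(0)$. If this holds at $t+1$, then, with sums over arrival events,
$$v_t(x)-w_t(x)-w_{t+1}(0)\le\sum_i\big[p_{i,t}(0)-p_{i,t}(x)\big]B_iw_{t+1}(x)\le\sum_ip_{i,t}(0)B_iw_{t+1}(0).$$
The last expression equals $w_t(0)-w_{t+1}(0)$, which completes the induction. Now take $t=1$ and $x=0$. □

## 4. SYSTEMS WITH SEVERAL RESOURCES

In this section $m\ge1$ is arbitrary and there are no supply events.

### 4.1. What Nature Gains from Seeing the State

**THEOREM 6:** For arbitrary uncertainty sets,
$$w\ge\Big(1-\sqrt{8\ln(m+1)/k}\Big)\,s.$$
Conversely, there are absolute constants $c,k_0>0$ such that, whenever $k\ge\max(k_0,\ln m)$, some instance has $s>0$ and $w\le(1-c\sqrt{\ln(m+1)/k})\,s$.

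The proof compares both values with a fluid game in which Nature still moves stage by stage. The controller imitates a fluid decision with a probability that depends on his safety stock. Randomized rounding of a fluid plan is familiar from [1]. The difficulty here is that the plan reacts to Nature, who sees the outcome of the rounding.

**PROOF:** Let $C_p$ be the set of pairs (expected reward, expected consumption vector) that randomized decision rules achieve in one stage under $p$, when stock is ignored. It is convex and contains the origin. For real vectors $y\ge0$, define $\Phi_{T+1}=0$ and
$$\Phi_t(y)=\inf_{p\in\mathcal P_t}\ \sup\{R+\Phi_{t+1}(y-q):(R,q)\in C_p,\ q\le y\}.$$
By induction, $\Phi_t\ge0$ and $\Phi_t(\theta y)\ge\theta\Phi_t(y)$ for $\theta\in[0,1]$.

*Step 1: $s\le\Phi_1(\mathbf k)$.* Fix a policy and $\delta>0$. We build a forecast one stage at a time. The *expected* stock $y_t$ at the start of stage $t$ depends only on $p_1,\dots,p_{t-1}$. Choose $p_t$ within $\delta$ of the infimum defining $\Phi_t(y_t)$.

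The expected reward and consumption in stage $t$ form a point $(R_t,q_t)\in C_{p_t}$, and $y_{t+1}=y_t-q_t\ge0$. Hence $R_t+\Phi_{t+1}(y_{t+1})\le\Phi_t(y_t)+\delta$. Summing over $t$ and letting $\delta\to0$ proves the claim.

*Step 2: a rounding inequality.* Fix $\varepsilon\in(0,1)$ and put $\beta=1/(1-\varepsilon)$. For positive arguments define
$$\psi(a)=\frac{\varepsilon}{\beta^a-1},\qquad g(\zeta)=1-\varepsilon-\sum_j\psi(\zeta_j).$$
We claim that
$$w_t(x)\ge g(x-y)\,\Phi_t(y)\qquad\text{whenever }0\le y_j<x_j\text{ for all }j.\tag{5}$$
This holds at $T+1$. Assume it at $t+1$, and put $\zeta=x-y$ and $\gamma=g(\zeta)$. If $\gamma\le0$ there is nothing to prove. Otherwise every $\zeta_j$ exceeds $1$, because $\psi(1)=1-\varepsilon$. In particular, all actions are allowed.

Let $p$ attain the minimum in (1) at $x$, and take any $(R,q)\in C_p$ with $q\le y$. Use the corresponding decision rule with probability $\gamma$, and the null action otherwise. The consumption $\xi\in\{0,1\}^m$ has mean $\gamma q$. Since $\zeta+q-\xi>0$, the induction hypothesis gives
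$$w_t(x)\ge\gamma R+\mathbb E\,w_{t+1}(x-\xi)\ge\gamma R+\mathbb E\,g(\zeta+q-\xi)\ \Phi_{t+1}(y-q).$$
It suffices to show that $\mathbb E\,g(\zeta+q-\xi)\ge\gamma$, since taking the supremum over $(R,q)$ then yields (5).

We check this one coordinate at a time. With $a=\zeta_j>1$ and $b=q_j\in(0,1]$, we need
$$\gamma b\,[\psi(a+b-1)-\psi(a+b)]\le\psi(a)-\psi(a+b).$$
(The case $b=0$ is trivial.) A direct computation gives
$$\frac{\psi(a)-\psi(a+b)}{b\,[\psi(a+b-1)-\psi(a+b)]}=\frac{1-\beta^{-b}}{b(1-\beta^{-1})}\cdot\frac{\beta^{a+b-1}-1}{\beta^a-1}.$$
The first factor is at least one, because $1-\beta^{-b}$ is concave in $b$ and vanishes at zero. The second is at least
$$\frac{\beta^{a-1}-1}{\beta^a-1}=1-\varepsilon-\psi(a)\ge\gamma.$$
This proves (5).

*Step 3: choice of the safety stock.* Put $\ell=\ln(m+1)$. We may assume that $8\ell<k$. Take $\varepsilon=\sqrt{\ell/(2k)}$, $x=\mathbf k$ and $y=(1-2\varepsilon)\mathbf k$. Then $\beta^{\zeta_j}\ge e^{2\varepsilon^2k}=m+1$, so $g(\zeta)\ge1-2\varepsilon$. Therefore
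$$w\ge(1-2\varepsilon)^2\,\Phi_1(\mathbf k)\ge(1-4\varepsilon)\,s,$$
which is the stated bound. The converse is proved in Appendices A.4 and B.2. □

**REMARK:** For $m=1$, letting $\varepsilon\to0$ in (5) with $y=k-\sqrt k$ gives $w\ge(1-1/\sqrt k)^2s$. Together with Theorem 3, this shows that the worst minimax ratio $v/s$ tends to $e/(e-1)$ as $k\to\infty$.

### 4.2. What the Controller Loses by Not Knowing the Forecast

For prices $\sigma\ge0$, let $H_t(\sigma)=\min_{p\in\mathcal P_t}\sum_ip_i\varphi_i(\sigma)$. This function is nonnegative and nonincreasing. Given the events, no feasible play has expected reward above $\mathbf k\cdot\sigma+\sum_t\varphi_{i_t}(\sigma)$. Hence
$$z\le L:=\inf_{\sigma\ge0}\Big\{\mathbf k\cdot\sigma+\sum_tH_t(\sigma)\Big\}.\tag{6}$$

**THEOREM 7:** For arbitrary uncertainty sets and every $\lambda\ge1$,
$$z\le\lambda\Big(1+\frac m{(1+\lambda/k)^k-1}\Big)w.\tag{7}$$
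Over instances with $m$ resources of capacity $k$:

(i) If $m\to\infty$ and $k/\ln m\to\infty$, the suprema of $z/w$, $v/w$ and $v/s$ are all $(1+o(1))\ln m$.

(ii) For fixed $k$, the suprema of $z/w$, $v/w$ and $s/w$ are all $\Theta(m^{1/k})$.

(iii) For $k=1$, the supremum of $z/w$ is $m+1$.

The upper bound adapts the exponential prices of online packing [2, 5, 7]. The policy needs no information about the uncertainty sets other than $L$.

**PROOF:** Assume $L>0$. Define $\bar Y,\alpha>0$ by
$$\alpha=\frac{\lambda\bar Y}{(1+\lambda/k)^k-1},\qquad m\alpha+\lambda\bar Y=L.$$
Then (7) follows if $w\ge\bar Y$.

Let $Y_j$ be the sum of the internal prices charged so far for resource $j$, and let $Y=\sum_jY_j$. The current price is $\sigma_j=(\alpha+\lambda Y_j)/k_j$. While $Y<\bar Y$, choose an action attaining $\varphi_i(\sigma)$. Once $Y\ge\bar Y$, stop.

Each use of resource $j$ multiplies $\alpha+\lambda Y_j$ by $1+\lambda/k_j$. Since $(1+\lambda/k_j)^{k_j}\ge(1+\lambda/k)^k$, exhausting resource $j$ implies $Y_j\ge\bar Y$. The policy is therefore feasible.

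The price vector $\sigma_t$ of stage $t$ is determined before Nature moves. Against any strategy, the expected reward is thus at least the expectation of
$$Y+\sum_{t\text{ before stopping}}H_t(\sigma_t),$$
where $Y$ has its final value. If $Y\ge\bar Y$, this quantity is at least $\bar Y$. Otherwise all $T$ stages are counted. Prices only rise, so (6) at the final prices bounds the quantity from below by
$$Y+L-m\alpha-\lambda Y\ge L-m\alpha-(\lambda-1)\bar Y=\bar Y.$$
This proves (7).

For the upper bound in (i), choose $\lambda$ so that $(1+\lambda/k)^k=1+m\ln m$; then $\lambda=(1+o(1))\ln m$. For (ii), with $m\ge2$, use $(1+\lambda/k)^k=m+1$. For (iii), use $\lambda=1$. The lower bounds are proved in Appendix B. The statement on $v/s$ follows from the one on $v/w$ and Theorem 6. □

### 4.3. Separate Uncertainty Sets

In Appendix B every request uses a single resource, so the loss comes from uncertainty sets that link many resources. When such links are absent, the fixed-point prices of Correa et al. [11] carry over.

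**THEOREM 8:** Suppose that the events form groups with separate uncertainty sets, and that each group involves at most $d$ resources. Then $z\le(d+1)w$. The constant is best possible for every $d\ge1$.

**PROOF:** Let $S_b$ be the set of resources of group $b$, and let $F_b(\sigma)$ be its contribution to $\sum_tH_t(\sigma)$. Each $F_b$ is continuous and lies between $0$ and $F_b(0)$. Brouwer's theorem gives $\sigma\ge0$ with
$$k_j\sigma_j=\sum_{b:\,j\in S_b}F_b(\sigma)\qquad\text{for all }j.$$
Put $U=\sum_bF_b(\sigma)$. By (6), $z\le(d+1)U$.

Serve group $b$ greedily at prices $\sigma$ until some resource in $S_b$ runs out. Let $E$ be the final set of exhausted resources. The expected reward is at least the expectation of
$$\sum_{j\in E}k_j\sigma_j+\sum_{b:\,S_b\cap E=\emptyset}F_b(\sigma),$$
which is at least $U$ for every $E$. Tightness follows from Theorem 7(iii) with $m=d$. □

## 5. CONCLUSIONS AND OPEN PROBLEMS

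In capacity control with large capacities, the rectangular model gives up little by letting Nature see the state. Ignorance of a time-varying forecast is the larger cost. In the worst case it amounts to a factor $e/(e-1)$ for one resource and about $\ln m$ for many.

Three questions remain open. We do not know the best constant in Theorem 5. We have not determined the order of the worst $v/w$ when $k\to\infty$ with $k=o(\ln m)$. Finally, we do not know whether Theorem 6 extends to replenishment with separate uncertainty sets.

## APPENDIX A: EXTREMAL EXAMPLES WITH ONE RESOURCE

### A.1. Markets, Bonuses and Ladders

A *stylized game* is a finite sequence of demand or supply steps. Each step is a market, a bonus, or a choice by Nature between the two.

- A *market* at price $\theta$ lets the controller sell (in a demand step) or buy (in a supply step) any feasible quantity at that price.
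- A *bonus* $c\ge0$ leaves the stock unchanged. It is paid if $x\ge1$ in a demand step, and if $x<k$ in a supply step.

The controller may choose the initial stock freely. Let $W$ be the value when Nature sees the stock. Let $V$ be the value when she announces all her choices at the start. Define $Z$ like $V$, but with bonuses paid regardless of the stock.

To realize such a game, replace each step by $M$ stages. In a market stage, a request or an offer at price $\theta$ arrives surely. In a bonus stage, a *rare event* occurs with probability $c/(MK)$. This is a request with fare $K$ or an offer with cost $-K$; Appendix A.3 removes the negative costs. In a choice step, $\mathcal P_t$ is the segment joining these two distributions. Write $\bar w,\bar v,\bar z$ for the three values of this instance when the initial stock is chosen freely.

**LEMMA 9:** As $M,K\to\infty$, we have $\bar w\le W+o(1)$, $\bar v\ge V-o(1)$ and $\bar z\ge Z-o(1)$.

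**PROOF:** Each step has at most $k$ transactions, so the total payoff of ordinary transactions is bounded independently of $M$ and $K$. The probability that any rare event occurs is $O(1/K)$.

Let Nature follow her optimal stylized strategy, deciding at the start of each step. A market then offers no more than in the stylized game. A bonus yields at most its stylized payment in expectation, and changes the stock with probability at most $c/K$. Backward induction gives the first bound.

Now fix a forecast. Call a choice step a market if its weights on the market distribution sum to at least $\sqrt M$, and a bonus otherwise. With probability $1-o(1)$, uniformly in the forecast, every market step has at least $k$ ordinary events. In a bonus step, the rare probabilities sum to at least $(1-M^{-1/2})c/K$.

The informed controller follows the best stylized plan for this pattern. He accepts a rare event if he can, and stops after the first rare event or market shortfall. This earns at least $V-o(1)$.

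If a rare event occurs, the prophet chooses the initial stock so as to accept it, and does nothing else. Its expected contribution is at least the sum of the pattern's bonuses minus $o(1)$. If none occurs, he follows the best trading plan whenever it is feasible. This earns at least $Z-o(1)$. □

A *demand ladder* has prices $\theta_1\ge\dots\ge\theta_k$ and bonuses $c_1,\dots,c_k$. It begins with a market at $\theta_k$. Then, for $j=k,\dots,2$, Nature chooses between a market at $\theta_{j-1}$ and the bonus $c_j$. It ends with the bonus $c_1$. If the last market has index $j$, it is followed by the bonuses $c_j,\dots,c_1$.

**LEMMA 10:** Suppose that the robust value after a demand ladder is at most $f$, where $\Delta f(y)=\theta_y-c_y$. Then the robust value before it, at stock $x$, is at most $f(0)+\sum_{y\le x}\theta_y$.

**PROOF:** In step $j$, let Nature choose the bonus exactly when the stock is at least $j$. The sale that lowers the stock from $y$ to $y-1$ then earns at most $\theta_y$. Once Nature chooses a bonus she keeps doing so, and the stock stays fixed. If the final stock is $x'$, only $c_1,\dots,c_{x'}$ can therefore have been paid. The total is at most
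$$\sum_{x'<y\le x}\theta_y+\sum_{y\le x'}c_y+f(x')=f(0)+\sum_{y\le x}\theta_y.\qquad\square$$

### A.2. Tightness in Theorem 3

Let $n\in\{k-1,k\}$ and $\rho=n/(n+1)$. Use one ladder with $\theta_j=c_j=\rho^{j-1}$. Lemma 10 with $f=0$ gives $W\le(n+1)(1-\rho^k)$.

Selling $n$ units in the last market, of index $j$, and collecting the later bonuses yields
$$n\rho^{j-1}+(n+1)(1-\rho^j)=n+1.$$
The informed controller can do this with $n=k-1$, and the prophet with $n=k$. Without supply events the best initial stock is $k$, so Lemma 9 gives both constants.

### A.3. Tightness in Theorem 4(i)

Fix $\eta>0$ and put $\theta_j=1+(k-j)\eta$. A *cycle* begins with the demand ladder that has these prices and unit bonuses. It continues with a supply ladder: a market at $\theta_1-1$; then, for $i=2,\dots,k$, a choice between a market at $\theta_i-1$ and a unit bonus; and a final unit bonus. We play $N$ cycles.

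Replacing $x$ by $k-x$ and negating prices turns the supply ladder into a demand ladder, so Lemma 10 applies to both. Suppose that the value after a cycle is at most $C+\sum_{y\le x}\theta_y$. Before the supply ladder it is then at most $C+k+\sum_{y\le x}(\theta_y-1)$, and before the demand ladder at most $C+k+\sum_{y\le x}\theta_y$. Thus $W\le kN+\sum_y\theta_y$.

Let $j$ and $i$ index the last demand and supply markets of a cycle. Selling $n$ units in the former, buying them back in the latter, and collecting the subsequent bonuses earns
$$n\big(1+(i-j)\eta\big)+j+(k+1-i).$$
This equals $n+k+1$ when $\eta=1/n$.

- For the prophet, take $n=k$. Then $Z\ge(2k+1)N$.
- For the informed controller with $k\ge3$, take $n=k-2$ and alternate between stocks $k-1$ and $1$. Then $V\ge(2k-1)N$.
- For the informed controller with $k=2$, take $\eta=2$ and stock $1$. If $(j,i)=(1,2)$, selling and rebuying earns $3$. Otherwise, holding earns at least $j+3-i\ge3$.
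- For the informed controller with $k=1$, the claimed ratio is one.

Choose $N$ large, and then $M$ and $K$ as in Lemma 9. It remains to remove the negative costs and the free initial stock.

Add $K$ to every fare and cost. This changes the profit by $K$ times the net fall in stock. Concatenate $N'$ copies of the instance. Before each copy and after the last, insert $k$ sure requests with fare $K$, followed by $k$ sure offers with cost $K$. These blocks allow any change of stock at price $K$. The resulting values are $kK+N'\bar w$, $kK+N'\bar v$ and $kK+N'\bar z$. Letting $N'\to\infty$ completes the proof.

### A.4. Tightness in Theorem 6 for $m=1$

In each of the first $k$ stages, a request with fare $1$ arrives with probability $1/2$. Let $D$ be the number of these requests. Then realize one demand step in which Nature chooses between a market at price $1$ and the bonus $k/2$. Its stylized value is $\min(x,k/2)$, so as $M,K\to\infty$,
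$$w\le k-\mathbb E(k/2-D)^++o(1).$$

Consider the policy that accepts fare $1$ whenever $x\ge2$, and accepts the rare fare whenever possible. Classify the step as in Lemma 9. If it is a market, the policy earns at least $k-1-o(1)$. If it is a bonus, the policy earns at least $\mathbb E\min(D,k-1)+k/2-o(1)$. Hence $s\ge k-1-o(1)$. Since $\mathbb E(k/2-D)^+\sim\sqrt{k/(8\pi)}$, the claim follows.

## APPENDIX B: EXTREMAL EXAMPLES WITH SEVERAL RESOURCES

All capacities equal $k$, and $m\ge2$.

### B.1. The Logarithmic Gap

We adapt the harmonic construction of online load balancing [4], so that *every* forecast is profitable.

There are phases $n=m,m-1,\dots,1$, and all requests in phase $n$ have fare $1/n$. For each set $S$ of $m-n+1$ resources, the phase contains $M$ stages. In each of them, Nature may choose any distribution over requests for a single resource in $S$.

Fix a forecast. Call a resource *open* in a phase if its expected number of requests there is at least $M/m$. Every $S$ contains an open resource, so at least $n$ resources are open in phase $n$. We can therefore choose distinct resources $j_1,\dots,j_m$, in this order, with $j_n$ open in phase $n$. Selling $j_n$ only in phase $n$ shows that, as $M\to\infty$,
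$$v\ge k\sum_{n=1}^m\frac1n-o(1).$$

The adaptive Nature keeps a set of $n$ active resources in phase $n$, beginning with all of them. This set meets every $S$, so she can request active resources only. Between phases she discards an active resource with the fewest sales.

During a phase, the average number of sales per active resource rises by exactly the revenue of that phase. Discarding does not lower this average, and it never exceeds $k$. Hence $w\le k$, which gives the lower bound in Theorem 7(i).

### B.2. The Gap Caused by Observing the State

Take $m$ independent Poisson processes of rate one. Let $f(x)$ be the expected first time at which, for some $j$, process $j$ has $x_j$ points. Then $f$ is nondecreasing, and it vanishes if some $x_j=0$. Otherwise, conditioning on the first point gives
$$\sum_j\big[f(x)-f(x-\mathbf e_j)\big]=1.$$

For a fare vector $r\ge0$ with $\sum_jr_j=1$, let scenario $r$ request a uniformly random resource $j$ at fare $r_j$. Let $\mathcal P_t$ be the convex hull of the scenarios given by the unit vectors and by the vectors $(f(x)-f(x-\mathbf e_j))_j$ for $x\in\{1,\dots,k\}^m$.

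If all resources are in stock, Nature uses the vector belonging to the current state. If resource $j$ is exhausted, she uses $\mathbf e_j$. No decision then increases the sum of the revenue and $f$. Consequently
$$w\le f(\mathbf k)=\mathbb E\min_j\Gamma_j,$$
where the $\Gamma_j$ are independent Gamma$(k,1)$ variables.

Let the horizon consist of $k$ blocks of $M$ stages. In each block, accept the first request for each resource. Under any forecast the requested resources are independent and uniform, and their conditional mean fares sum to one in each stage. Thus
$$s\ge k\big[1-(1-1/m)^M\big],$$
which tends to $k$. We draw three conclusions.

*Theorem 7(ii).* For $a\le1$ we have $\mathbb P(\Gamma_1\le a)\ge a^k/(e\,k!)$. Integrating $\mathbb P(\Gamma_1>a)^m$ over $a\ge0$ gives $\mathbb E\min_j\Gamma_j=O(m^{-1/k})$ for fixed $k$.

*Theorem 7(iii).* For $k=1$, append a stage in which a request with fare $K$ arrives with probability $1/(mK)$, for a resource of Nature's choice. The robust value of this stage is $f$, so still $w\le1/m$. The prophet takes the rare request if it comes, and uses the policy above otherwise. This gives $z\ge1+1/m-o(1)$ as $M,K\to\infty$.

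*Theorem 6.* Let $k\ge\ln m$. We use $k!\le e\,k^{k+1/2}e^{-k}$, and $\ln(1-u)\ge-u-u^2$ on $[0,1/2]$. These show that the density of $\Gamma_1$ at $k-a\sqrt k$ is at least $e^{-a^2}/(e\sqrt k)$ for $0\le a\le\sqrt k/2$. With $\tau=\sqrt{\ln m}/4$, integration over $a\in[\tau,2\tau]$ gives
$$\mathbb P(\Gamma_1\le k-\tau\sqrt k)\ge\tau m^{-1/4}/e.$$
Hence the probability that $\min_{j\ge2}\Gamma_j\le k-\tau\sqrt k$ is bounded below by a positive absolute constant. So is $\mathbb P(\Gamma_1\ge k)$, by the central limit theorem [6]. By independence,
$$\mathbb E\min_j\Gamma_j=k-\mathbb E\big(\Gamma_1-\min_{j\ge2}\Gamma_j\big)^+\le k-c'\sqrt{k\ln m}$$
for an absolute constant $c'>0$. Taking $M$ large completes the proof.

## REFERENCES

[1] S. Alaei, Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers, SIAM J Comput 43 (2014), 930–972.

[2] B. Awerbuch, Y. Azar, and S. Plotkin, Throughput-competitive on-line routing, Proc FOCS (1993), 32–40.

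[3] Y. Azar, N. Buchbinder, R. Levin, and O. Vardi, Trading prophets with initial capital, preprint, 2025.

[4] Y. Azar, J. Naor, and R. Rom, The competitiveness of on-line assignments, J Algorithms 18 (1995), 221–237.

[5] Y. Bartal, R. Gonen, and N. Nisan, Incentive compatible multi unit combinatorial auctions, Proc TARK (2003), 72–87.

[6] P. Billingsley, Probability and measure, 3rd ed., Wiley, New York, 1995.

[7] N. Buchbinder and J. Naor, Online primal-dual algorithms for covering and packing, Math Oper Res 34 (2009), 270–286.

[8] S. Chawla, T. Dang, Z. Huang, and Y. Wang, Multi-unit combinatorial prophet inequalities, arXiv:2505.16054, 2025.

[9] E.B. Çil, E.L. Örmeci, and F. Karaesmen, Effects of system parameters on the optimal policy structure in a class of queueing control problems, Queueing Syst 61 (2009), 273–304.

[10] J. Correa, A. Cristi, P. Dütting, M. Hajiaghayi, J. Olkowski, and K. Schewior, Trading prophets, Proc EC (2023).

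[11] J. Correa, A. Cristi, A. Fielbaum, T. Pollner, and S.M. Weinberg, Optimal item pricing in online combinatorial auctions, Proc IPCO (2022).

[12] N.R. Devanur, K. Jain, B. Sivan, and C.A. Wilkens, Near optimal online algorithms and fast approximation algorithms for resource allocation problems, J ACM 66 (2019), Article 7.

[13] V. Goyal and J. Grand-Clément, Robust Markov decision processes: Beyond rectangularity, Math Oper Res 48 (2023), 203–226.

[14] G.N. Iyengar, Robust dynamic programming, Math Oper Res 30 (2005), 257–280.

[15] J. Jiang, W. Ma, and J. Zhang, Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack, arXiv:2107.02058, 2021.

[16] B. Kalyanasundaram and K.R. Pruhs, An optimal deterministic algorithm for online b-matching, Theor Comput Sci 233 (2000), 319–325.

[17] G. Koole, Structural results for the control of queueing systems using event-based dynamic programming, Queueing Syst 30 (1998), 323–339.

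[18] Y. Ma, P. Rusmevichientong, M. Sumida, and H. Topaloglu, An approximation algorithm for network revenue management under nonstationary arrivals, Oper Res 68 (2020), 834–855.

[19] A. Nilim and L. El Ghaoui, Robust control of Markov decision processes with uncertain transition matrices, Oper Res 53 (2005), 780–798.

[20] Z. Turgay, F. Karaesmen, and E.L. Örmeci, Structural properties of a class of robust inventory and queueing control problems, Naval Res Logist 65 (2018), 699–716.

[21] S. Wang and N. Si, Non-rectangular average-reward robust MDPs: Optimal policies and their transient values, arXiv:2603.00945, 2026.

[22] W. Wiesemann, D. Kuhn, and B. Rustem, Robust Markov decision processes, Math Oper Res 38 (2013), 153–183.
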